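# Decomposition without Separation: Learning Multivariate Regression Chain Graphs and Ancestral Graphs from Overlapping Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition algorithm of Javidian and Valtorta learns a multivariate regression chain graph (MVR CG) from a collection of variable sets, provided each chain component lies in one set together with its parents. Even in a sparse graph, one component may contain every variable. We replace this requirement by a condition on pairs of nearby vertices.

Let the distribution be faithful to a maximal ancestral graph (MAG) without selection bias. Suppose that, for every two vertices at distance at most two, some data set contains the variables of the standard independence test for that pair. We prove that exact independence tests inside the data sets then determine the Markov equivalence class. For $H$ data sets of at most $m$ variables, overlapping in any way, our algorithm uses $O(Hm^22^m)$ tests and time polynomial in $H$ and $2^m$. It is not told which pairs are close.

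For MVR CGs with at most $d$ parents per vertex, the required sets have at most $d+2$ variables, and this size is optimal. For Gaussian MAGs with generic parameters and no selection bias, sets of $2d+2$ variables suffice, and they also determine the full covariance matrix. For binary MAGs no such bound exists, even at degree four. For finite discrete or Gaussian variables, the first result extends to selection bias if mutual informations may be compared. Independence tests alone do not suffice in that case.

## 1. Introduction

Graphical models with bidirected edges describe systems in which some common causes are unmeasured. MVR CGs (Cox and Wermuth, 1993) form one such class. MAGs (Richardson and Spirtes, 2002) form a larger one, which represents the independence structure of every directed acyclic graph (DAG) with latent and selection variables. Often the variables of interest have never been recorded together, because different studies measured different subsets. It is then natural to ask which variables must be measured jointly for the global structure to be recoverable.

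The decomposition approach gives one answer. Xie et al. (2006) split the learning of a DAG along a separation tree, which can be built from the observed data patterns if each vertex appears in a pattern with its parents. Ma et al. (2008) developed the approach for LWF chain graphs. Javidian and Valtorta (2018a) treated MVR CGs, where a pattern must contain a whole chain component $\tau$ together with $pa(\tau)$. They pointed out that this is a strong requirement, and showed that two natural weakenings break their construction. The recent framework of Li et al. (2026) decomposes MAGs, but it too splits the variables along a conditional independence. For a bidirected path no such split exists, so both methods need all the variables at once.

A second line of work accepts arbitrary overlapping data sets and lists or summarizes the graphs consistent with them (Tillman et al., 2008; Tillman and Spirtes, 2011; Triantafillou and Tsamardinos, 2015). These searches take exponential time in the worst case, and usually leave many equivalence classes. Functional or non-Gaussian assumptions can reduce the ambiguity (Dhir and Lee, 2020; Huang et al., 2020; Suzuki et al., 2026). Efficient algorithms for MAGs, such as those of Claassen et al. (2013) and Akbari et al. (2021), assume joint data.

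In this paper we show that separation between the parts is unnecessary. Our results concern exact marginal information and are as follows.

1. Under faithfulness and without selection bias, a MAG is recovered efficiently once the standard test is available for each pair at distance at most two (Theorem 1). For MVR CGs this test involves two vertices and the parents of one of them (Corollary 1).
2. For generic Gaussian distributions without selection bias, the two vertices and their parents suffice in every MAG (Theorem 2). If exhaustive search is allowed, a condition weaker than that of Javidian and Valtorta suffices (Theorem 3).
3. In Theorem 1(a), distance two cannot be replaced by distance one, and selection bias cannot be allowed. The pattern size in Corollary 1 is optimal, and Theorem 2 has no binary analogue (Theorem 4).

To our knowledge, these are the first guarantees of this kind in which the data sets can stay small while the bidirected components grow.

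Several ingredients are borrowed. Our test sets are built from the D-SEP sets of Spirtes et al. (2000). Deleting vertices that do not affect the remaining separations is the idea of Akbari et al. (2021), and we use their graphical criterion. Ancestral reasoning from minimal separators goes back to Spirtes et al. (2000) and Claassen and Heskes (2011). Our contribution is to recognize deletable vertices from the patterns before any edge is known, and then to decide adjacency for pairs whose separators were never observed.

Section 2 fixes notation, and Section 3 states the condition on the patterns. Section 4 presents the theorems and the algorithm, whose cost is analyzed in Section 5. Section 6 gives the negative results and Section 7 concludes. All proofs are in Appendices A and B.

## 2. Definitions and Concepts

Graphs have vertex set $V$, with $p=|V|$, and at most one edge ($\to$, $\leftrightarrow$ or $-$) between two vertices. *Distance* is measured in the skeleton. We write $G_W$ for the subgraph induced by $W$, and $W-z$ for $W\setminus\{z\}$.

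The parents of $v$ form the set $pa(v)$. The *family* $fa(v)$ consists of $v$, its parents, and the vertices joined to it by undirected edges. The set $An(X)$ consists of $X$ and its ancestors. The *anterior set* $ant(X)$ consists of the vertices from which $X$ can be reached along undirected and forward directed edges, including $X$ itself. A vertex is *terminal* if it has no children and no undirected edges. It is a *sink* if all its edges come from parents.

A graph is *ancestral* if it has no directed cycle, no bidirected edge between a vertex and one of its ancestors, and no undirected edge at a vertex that has an arrowhead. Undirected edges represent selection bias.

An interior vertex of a path is a *collider* if both its edges on the path have an arrowhead at it. A path is *$m$-connecting* given $S$ if its noncolliders are outside $S$ and its colliders are in $An(S)$. Two sets are *$m$-separated* by $S$ if no such path joins them. A MAG is an ancestral graph in which every nonadjacent pair is $m$-separated by some set. Two MAGs are *Markov equivalent* if they have the same $m$-separations. A distribution is *faithful* to $G$ if its conditional independences, written $X\perp Y\mid S$, are exactly the $m$-separations of $G$.

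An *MVR CG* has only directed and bidirected edges. Its *chain components*, the connected components of its bidirected part, can be ordered so that every directed edge points to a later component. Every MVR CG is a MAG (Javidian and Valtorta, 2018b).

A *collider path* is a path whose interior vertices are all colliders; a single edge qualifies. The *augmented graph* $G^a$ joins two vertices when a collider path does. The *Markov blanket* $mb_G(v)$ is the set of neighbours of $v$ in $G^a$.

A path $x,q_1,\dots,q_k,b,y$ with $k\ge0$ is *discriminating* for $b$ if $x$ and $y$ are nonadjacent and every $q_i$ is a collider on the path and a parent of $y$. The case $k=0$ is an unshielded triple. The endpoints of a discriminating path are always at distance two.

We use five known facts.

- **(F1)** $S$ $m$-separates $X$ and $Y$ if and only if it separates them in $(G_{ant(X\cup Y\cup S)})^a$ (Richardson and Spirtes, 2002, Theorem 3.18).
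- **(F2)** An ancestral graph is a MAG if and only if no two nonadjacent vertices are joined by a collider path whose interior vertices are each an ancestor of an endpoint (ibid., Section 4). In particular, induced subgraphs of MAGs are MAGs.
- **(F3)** If $b$ is a noncollider on a discriminating path, it lies in every set that $m$-separates the endpoints. If it is a collider, it lies in none. Two MAGs are Markov equivalent if and only if they have the same skeleton and agree on the status of $b$ for every path that is discriminating in both (Spirtes and Richardson, 1997; Ali et al., 2009).
- **(F4)** If $z$ is not the noncollider $b$ of any discriminating path of a MAG $G$, then $G_{V-z}$ has exactly the $m$-separations of $G$ that do not involve $z$ (Akbari et al., 2021, Theorem 1).
- **(F5)** Given the skeleton and a way to query the status of $b$ on discriminating paths, rules R0–R4 of Zhang (2008) find, in polynomial time, all arrowheads common to the equivalence class. These determine the class. Equivalent MAGs have the same minimal collider paths (Zhao et al., 2005), so Markov blankets can be read from these arrowheads. If $G$ has no undirected edges, an equivalent MAG without undirected edges is obtained in polynomial time (Zhang, 2008, Theorem 2).

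By *recovering the class* we mean computing the skeleton and the common arrowheads. The common tails follow from the remaining rules of Zhang (2008), which use no data.

## 3. Conditions on the Observed Data Patterns

The data sets are described by a hypergraph $C=\{C_1,\dots,C_H\}$ with union $V$. Its members are called *patterns*, and $m=\max_h|C_h|$. A set is *observed* if it is contained in a pattern. Each data set follows the corresponding marginal of one common distribution.

For distinct vertices $u,v$ of a MAG $G$, let $D(u,v)$ be the Markov blanket of $u$ in the subgraph induced by $ant(\{u,v\})-v$. If $u$ and $v$ are nonadjacent, this is their D-SEP set, and it $m$-separates them (Lemma 1). So, under faithfulness, testing $u\perp v\mid D(u,v)$ decides whether they are adjacent. If $v$ is an ancestor of $u$, then $D(u,v)=pa(u)-v$.

**Definition 1.** $C$ is *adequate* for $G$ if

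1. every family $fa(v)$ is observed, and
2. any two vertices at distance at most two can be named $u,v$ so that $u$ is not an ancestor of $v$ and $\{u,v\}\cup D(u,v)$ is observed.

The hypergraph need not form a tree, and it may contain any further patterns. The learner does not know which pattern serves which pair. This causes the main difficulty.

**Example 1.** Let $G$ be $1\to2\to\dots\to p$ with $p\ge5$. Let $C$ consist of all consecutive triples and the pair $\{1,p\}$. Then $C$ is adequate. However, $1$ and $p$ are observed together and are never separated, so combining the local skeletons produces a false edge.

In general, many observed pairs may have no observed separator, and the patterns containing them may look just like neighbourhoods of true edges.

## 4. Decomposition of Structural Learning

### 4.1 Faithful Distributions

**Theorem 1.** Let the distribution be faithful to a MAG $G$, and let $C$ be adequate for $G$.

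(a) If $G$ has no undirected edges, Algorithm 1 recovers the class of $G$ from $O(Hm^22^m)$ conditional independence tests, each inside one pattern.

(b) Suppose $G$ may have undirected edges, and the variables are either finite-valued or nondegenerate jointly Gaussian. Then Algorithm 1 with Rule B′ recovers the class from these tests and comparisons of mutual informations of observed sets.

In both cases the running time is polynomial in $H$ and $2^m$.

**Corollary 1.** Let the distribution be faithful to an MVR CG with at most $d$ parents per vertex. Suppose $\{u,v\}\cup pa(u)$ is observed whenever $u$ and $v$ are at distance at most two. Then Theorem 1(a) applies. These sets have at most $d+2$ variables, whatever the sizes of the chain components.

The algorithm rests on three notions.

- A *witness* for a pair $x,y$ is a set $S$ with $x\perp y\mid S$. It is *available in* $W$ if $\{x,y\}\cup S$ is an observed subset of $W$.
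- A vertex $z\in W$ is *busy in* $W$ if some witness available in $W$ contains $z$ and stops being a witness when $z$ is deleted. Otherwise $z$ is *free in* $W$. This can be checked from the data.
- A set $W$ is *closed* if $G_W$ has exactly the $m$-separations of $G$ among the vertices of $W$.

Lemma 4 shows that deleting a free vertex from a closed set leaves a closed set, and that terminal vertices are free. To decide a pair $u,v$, we therefore delete other free vertices for as long as possible. Without undirected edges, only $u$, $v$ and some of their ancestors remain. We then learn the smaller graphs obtained by removing a free endpoint, and these tell us which evidence a true edge would have to leave in the patterns.

> **Algorithm 1.** Call ADJACENT$(u,v,V)$ for every pair, and orient the resulting skeleton by (F5), using available witnesses.
>
> ADJACENT$(u,v,W)$:
>
> 1. If an answer for $\{u,v\}$ is stored, return it.
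> 2. While some $z\in W\setminus\{u,v\}$ is free in $W$, replace $W$ by $W-z$.
> 3. For each $z\in\{u,v\}$ that is free in $W$, call ADJACENT$(x,y,W-z)$ for all pairs in $W-z$, and orient the result to obtain the class of $G_{W-z}$.
> 4. If both $u$ and $v$ are free, apply Rule A. Otherwise apply Rule B. Store and return the answer.

**Rule A.** Answer "adjacent" if and only if, for $M=mb_{G_{W-v}}(u)$ or for $M=mb_{G_{W-u}}(v)$, the set $M\cup\{u,v\}$ is observed and $u\not\perp v\mid M$.

In the next two rules, $z$ is the free endpoint if there is one, and $z=u$ otherwise. The other endpoint is $w$.

**Rule B.** Answer "adjacent" if and only if some $B\subseteq W-z$ containing $w$ satisfies both of the following.

- $B\cup\{z\}$ is observed and $z\not\perp w\mid B-w$.
- For every $x\in W\setminus(B\cup\{z\})$ adjacent to a vertex of $B$, the set $B\cup\{z,x\}$ is observed and $z\perp x\mid B$.

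**Rule B′** (replaces Rule B under selection bias). Among the sets $B\subseteq W-z$ with $B\cup\{z\}$ observed, find those maximizing the mutual information $I(z;B)$. Answer "adjacent" if and only if all of them contain $w$.

In Example 1, the call for $\{1,p\}$ deletes nothing, since every interior vertex is busy. Both endpoints are free, and their blankets are $\{2\}$ and $\{p-1\}$. Neither blanket is observed together with $\{1,p\}$, so Rule A rejects the false edge.

### 4.2 Gaussian Distributions

Outside the class of MVR CGs, separators can be large even at bounded degree, as Chen et al. (2021) note. For Gaussian variables we can avoid observing them. In this subsection graphs have no undirected edges.

Let $M(G)$ be the set of positive definite matrices whose centred Gaussian distribution satisfies every $m$-separation of $G$. By Richardson and Spirtes (2002, Section 8), these are the covariance matrices of the systems
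$$X_v=\sum_{w\in pa(v)}\beta_{vw}X_w+\varepsilon_v ,$$
in which the error covariance $\Omega$ is positive definite and has off-diagonal support on the bidirected edges.

Call $\Sigma\in M(G)$ *generic* if its free parameters satisfy no nonzero polynomial equation with rational coefficients. Almost all parameters are generic, and the proofs use only finitely many such polynomials. A rational expression over $\mathbb Q$ that vanishes at a generic $\Sigma$ vanishes at every point of $M(G)$ where it can be evaluated. A generic $\Sigma$ is therefore faithful, because $M(G)$ contains a faithful matrix (ibid., Section 7).

**Theorem 2.** Let $G$ be a MAG without undirected edges and let $\Sigma\in M(G)$ be generic. Suppose $fa(u)\cup fa(v)$ is observed whenever $u$ and $v$ are at distance at most two. Then the class of $G$ and the whole matrix $\Sigma$ can be computed from the covariance matrices of the patterns. The number of exact arithmetic operations is polynomial in $H$ and $2^m$.

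With at most $d$ parents per vertex, the required sets have at most $2d+2$ variables.

Algorithm 1 needs two changes. Let $r_{x|B}$ be the residual of $X_x$ after regression on $X_B$. A witness for $x,y$ is now a pair $B,B'\subseteq V\setminus\{x,y\}$ with
$$\operatorname{Cov}(r_{x|B},\,r_{y|B'})=0 .$$
This is a vanishing bipartial covariance (Timm and Carlson, 1976). The witness contains the vertices of $B\cup B'$, and deleting a vertex removes it from both sets. The second change is to Rule A.

**Rule A′.** If $\{u,v\}$ is not observed, answer "nonadjacent". Otherwise reconstruct $\Sigma_{W-u}$ and $\Sigma_{W-v}$ by Lemma 3. Together with the observed entry $\Sigma_{uv}$, they give $\Sigma_W$. Answer "adjacent" if and only if $u\not\perp v\mid W\setminus\{u,v\}$.

For identifiability alone, still less is needed. Say that $C$ *covers* a MAG if it observes every adjacent pair, and also the pair of endpoints of every discriminating path on which $b$ is a collider.

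**Theorem 3.** Let $C$ cover two MAGs $G$ and $K$ without undirected edges. Let $\Sigma\in M(G)$ be generic, and let $\Sigma'\in M(K)$ agree with $\Sigma$ on all observed entries. Then every adjacency of $G$ is an adjacency of $K$. If $K$ has no more edges than $G$, then $K$ is Markov equivalent to $G$ and $\Sigma'=\Sigma$.

In an MVR CG, $b$ can be a collider on a discriminating path only when $k=0$. Otherwise $q_k\leftrightarrow b\leftrightarrow y$, and the edge $q_k\to y$ would lie inside one chain component. So an MVR CG is covered as soon as each vertex is observed with its parents and its bidirected neighbours. This is the boundary condition that Javidian and Valtorta (2018a) found insufficient for building a separation tree. By Theorem 3, it does identify a generic Gaussian model, as the sparsest covered graph that fits.

## 5. Complexity Analysis and Advantages

All tests can be done in advance, separately in each data set. There are at most $Hm^22^m$ independence tests, $Hm2^m$ mutual informations and $Hm^24^m$ bipartial covariances.

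The calls nested inside ADJACENT$(u,v,W)$ work on sets that omit $u$ or $v$. Hence a pair is never requested while it is being decided, and each pair passes Step 1 only once. Deciding a pair takes at most $p$ deletions, $O(p^2)$ calls, two orientations and one rule. Each deletion or rule needs only scans of the stored tests and polynomial-time graph or matrix computations. Since $p\le Hm$, the total time is polynomial in $H$ and $2^m$.

The test count in Theorem 1 has the same form as that of Javidian and Valtorta (2018a). In their bound, $m$ is the size of the largest node of a triangulation. It is at least $\max_\tau|\tau\cup pa(\tau)|$, and a node need not lie inside any data set. Here $m$ is the size of the largest data set. For a bidirected path, their $m$ equals $p$, whereas Corollary 1 needs only $O(p)$ patterns of two variables.

The two hypotheses are not nested. For $1\to2\to3$, adequacy requires the whole triple and their condition does not.

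## 6. Sharpness of the Conditions

**Theorem 4.**

(a) There are two inequivalent MVR CGs with the same observed $m$-separations, for a hypergraph that satisfies Definition 1 for both with "distance one" in place of "distance at most two".

(b) For every $k\ge4$, there are two different undirected cycles on $k^2-1$ vertices with the same observed $m$-separations, although every $k$ consecutive vertices of either cycle are observed. The hypergraph is adequate for both.

(c) For every $d\ge1$, there are two inequivalent MVR CGs with at most $d$ parents per vertex, and binary distributions faithful to them, that agree on every margin of $d+1$ variables.

(d) For every even $p\ge4$, there are two inequivalent MAGs without undirected edges, of degree at most four and with at most one parent per vertex, and binary distributions faithful to them, that agree on every margin of $p-1$ variables.

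Parts (a) and (b) limit methods that use only independence tests. Parts (c) and (d) limit all methods. The graphs in (d) show how much Theorem 2 gains from the Gaussian assumption. With generic Gaussian parameters, data sets of four variables identify them. With binary variables, omitting a single variable from each data set can make them indistinguishable.

## 7. Discussion and Conclusion

Large chain components obstruct separation trees, but they do not obstruct learning from small overlapping data sets. For MVR CGs this holds for every faithful distribution. For general MAGs without selection bias, it holds for generic Gaussian distributions and fails for binary ones.

Our results assume exact marginal information, and we have not studied finite-sample performance. Adequacy, like the component condition it replaces, is an assumption about the study design. It is sufficient, and sharp in the senses of Theorem 4, but it need not be necessary for an individual graph.

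Two questions remain open. We do not know whether the sparsest graph in Theorem 3 can be found in polynomial time for bounded $m$. We also do not know whether genericity in Theorem 2 can be weakened to faithfulness.

## Appendix A. Proofs of Theoretical Results

**Lemma 1.** Let $x,y$ be nonadjacent vertices of a MAG $K$.

(a) The Markov blanket of any vertex $m$-separates it from all remaining vertices.

(b) If every vertex with an arrowhead is in $An(\{x,y\})$, then $y\notin mb_K(x)$, and deleting $y$ does not change the blanket of $x$.

(c) $D(x,y)$ $m$-separates $x$ and $y$.

*Proof.* Part (a) follows from (F1).

In (b), a collider path from $x$ to $y$ would contradict (F2). An initial segment of a collider path is a collider path, so no collider path from $x$ meets $y$.

For (c), let $A=ant(\{x,y\})$. A vertex with an arrowhead has no undirected edge, and neither do its descendants. If such a vertex lies in $A$, it therefore lies in $An(\{x,y\})$. Parts (a) and (b) give the separation in $K_A$, and (F1) transfers it to $K$. ∎

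*Proof of Corollary 1.* Name a pair $u,v$ so that the component of $u$ is not earlier than that of $v$. Then $u$ is not an ancestor of $v$. Every vertex of $An(\{u,v\})\setminus\{u,v\}$ lies in a component strictly earlier than that of $u$. So $u$ is a sink in the graph induced by $An(\{u,v\})-v$, and $D(u,v)=pa(u)-v$. Families are observed as well, so $C$ is adequate. ∎

**Test matrices.** The Gaussian proofs evaluate identities at special points of $M(G)$. Deleting edges only adds $m$-separations, so $M(G)$ contains the model of every subgraph of $G$ on $V$.

Number the vertices of a discriminating path $0,1,\dots,n,n+1$, with $x=0$, $b=n$ and $y=n+1$. Put $J=\{1,\dots,n\}$. Let all variables off the path be standard normal and independent of everything else. Then $M(G)$ contains the following positive definite matrices.

- **(T1)** If $b$ is a collider: those in which $X_0,\dots,X_{n+1}$ have a tridiagonal covariance.
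- **(T2)** If $b$ is a noncollider: those in which $X_0,\dots,X_n$ have a tridiagonal covariance and $X_{n+1}$ is a linear combination of $X_J$ plus independent noise.

For (T1), a graph consisting of one collider path has the same $m$-separations as a bidirected path.

For (T2) with $n=1$, the only constraint on the triple is $x\perp y\mid b$. For $n\ge2$, the vertices $0,\dots,n$ form a collider path, so it is enough to check that $b\to y$. The edge $b-y$ is excluded because $y$ has an arrowhead. The edge $y\to b$ would make $q_k$ an ancestor of $b$, although the edge between them has an arrowhead at $q_k$. If $b\leftrightarrow y$, then $b$ being a noncollider forces $b\to q_k\to y$, which is not ancestral.

We always choose the tridiagonal matrix with all entries next to the diagonal nonzero. The inverse of such a positive definite matrix $T$ has no zero entry, since for $i\le j$
$$(T^{-1})_{ij}=(-1)^{i+j}\,T_{i,i+1}\cdots T_{j-1,j}\,\frac{\det T_{<i}\,\det T_{>j}}{\det T}.$$
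Here $T_{<i}$ and $T_{>j}$ are the principal submatrices on the indices below $i$ and above $j$. Consequently $r_{j|B}$ has nonzero coefficients exactly on the maximal interval of $B\cup\{j\}$ that contains $j$.

**Lemma 2.** Let $G$ have no undirected edges, and let $\Sigma\in M(G)$.

(a) If $x,y$ are nonadjacent, then $(pa(x),pa(y))$ is a witness for them.

(b) Let $\Sigma$ be generic, and let $(B,B')$ be a witness for the endpoints of a discriminating path with interior $J$. Then $b$ is a noncollider if and only if $J\subseteq B$ or $J\subseteq B'$.

*Proof.* (a) Each parent of $x$ is a linear combination of the errors of proper ancestors of $x$. None of these is joined to $x$ by a bidirected edge. Hence $r_{x|pa(x)}=\varepsilon_x$, and likewise for $y$. Their covariance is $\Omega_{xy}=0$.

(b) By genericity, the bipartial covariance vanishes on all of $M(G)$. At a test matrix the variables off the path drop out of the regressions, so we may assume $B,B'\subseteq J$.

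Suppose that $b$ is a collider and $J\subseteq B$, and use (T1). The residual $r_{0|J}$ is uncorrelated with $X_J$. It is correlated with $X_{n+1}$, because its coefficient on $X_n$ is nonzero. So the bipartial covariance is nonzero, a contradiction. The case $J\subseteq B'$ is symmetric.

Suppose that $b$ is a noncollider and neither set contains $J$. Let $a=\min(J\setminus B)$, and let $j$ be an element of $J\setminus B'$ nearest to $a$. Use (T2) with $X_{n+1}=X_j+\varepsilon$, so that $r_{n+1|B'}=r_{j|B'}+\varepsilon$.

The residual $r_{0|B}$ equals $r_{0|\{1,\dots,a-1\}}$. Among $X_1,\dots,X_n$ it is correlated with $X_a$ and with no other variable. The residual $r_{j|B'}$ is a combination of $X_1,\dots,X_n$. Its coefficient on $X_a$ is nonzero, because $B'\cup\{j\}$ contains the whole interval between $j$ and $a$. Again the bipartial covariance is nonzero, a contradiction. ∎

**Lemma 3.** For each MAG $K$ without undirected edges there is a procedure $F_K$ that reconstructs every $\Theta\in M(K)$ from its diagonal and its entries on the edges of $K$. It uses polynomially many rational operations.

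*Proof.* Treat the nonadjacent pairs $x,y$ in order of increasing $|An(\{x,y\})|$. If one of them, say $x$, is an ancestor of the other, put $S=pa(y)$. Otherwise put $S=An(\{x,y\})\setminus\{x,y\}$. By Lemma 1 and (F1), $S$ $m$-separates $x$ and $y$, so
$$\Theta_{xy}=\Theta_{xS}\,\Theta_{SS}^{-1}\,\Theta_{Sy}.$$
Each entry on the right is diagonal, belongs to an edge, or belongs to a pair whose ancestral set is a subset of $An(\{x,y\})$ omitting $x$ or $y$. It is therefore already known. ∎

*Proof of Theorem 3.* The edges of $K$ are observed, so $F_K$ applied to the entries of $\Sigma$ returns $\Sigma'$. For each observed pair $x,y$, the expression $F_K(\Sigma)_{xy}-\Sigma_{xy}$ thus vanishes. Genericity gives the following statement.

$(*)$ If $\Theta\in M(G)$ and $\Theta'\in M(K)$ agree on the diagonal and on the edges of $K$, then they agree on all observed pairs.

Suppose $x,y$ are adjacent in $G$ but not in $K$. Let $\Theta'$ be the identity matrix, and let $\Theta$ differ from it only by $\Theta_{xy}=\Theta_{yx}=1/2$. The pair $x,y$ is observed, so this contradicts $(*)$. This proves the first assertion.

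If $K$ has no more edges than $G$, the skeletons are therefore equal. Suppose the graphs are inequivalent. By (F3), some path is discriminating in both, with $b$ a collider in exactly one. Its endpoints $x,y$ are observed together.

Take a matrix $T$ of type (T1) for the graph in which $b$ is a collider. Replace $X_y$ by its regression on $X_J$ plus independent noise with the residual variance. The result is of type (T2) for the other graph, and it differs from $T$ only in the entry $xy$. That entry changes from $0$ to
$$T_{01}\,(T_{JJ}^{-1})_{1n}\,T_{n,n+1}\ne0,$$
which contradicts $(*)$. So the graphs are equivalent. Then $\Sigma\in M(K)$, and $\Sigma=F_K(\Sigma)=\Sigma'$. ∎

*Proof of Theorem 4.* (a) Both graphs contain $w\to y\leftrightarrow z\leftarrow u$ and $y\to v\leftarrow z$. In addition, $G$ has $w\to v$ and $G'$ has $u\to v$. The patterns are $C_1=\{w,y,z,v\}$ and $C_2=\{u,y,z,v\}$. They contain every family and the required set of every adjacent pair.

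Within $C_1$, both graphs separate $w$ from $z$ given the empty set. Conditioning on $y$ or $v$ opens $w\to y\leftrightarrow z$. The only other nonadjacent pair is $w,v$ in $G'$. This pair is connected

- by $w\to y\to v$ if $y$ is not conditioned on,
- by $w\to y\leftrightarrow z\to v$ given $\{y\}$, and
- by $w\to y\leftrightarrow z\leftarrow u\to v$ given $\{y,z\}$.

So the graphs agree on $C_1$. Exchanging $w$ with $u$ and $y$ with $z$ swaps the graphs and swaps the patterns, so they also agree on $C_2$.

(b) Let $V=\mathbb Z_p$ with $p=k^2-1$. Let $G$ join $i$ to $i+1$, and let $G'$ join $i$ to $i+k$. The patterns are the sets $\{i,i+1,\dots,i+k-1\}$ and $\{i,i+k,\dots,i+(k-1)k\}$. Adequacy for a cycle requires only four consecutive vertices.

In a cycle, the separations within a subset depend only on the cyclic order of that subset. Since $(k-1)k<p$, a pattern of the second kind has the same cyclic order in $G$ and in $G'$. Multiplication by $k$ is an involution that exchanges the two graphs and the two kinds of pattern. So the same holds for patterns of the first kind.

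(c) and (d) follow from one construction. Suppose $G$ is a MAG without undirected edges and has childless vertices $u,v$ such that

- $V=An(\{u,v\})$,
- the only edge missing from $G^a$ is the one between $u$ and $v$, and
- adding $u\leftrightarrow v$ gives a MAG $G'$.

We first compare the $m$-separations that involve a proper subset $R$ of $V$. If $R$ omits $u$ or $v$, so does $ant(R)$, and the two graphs agree by (F1). If $R$ contains both, then $ant(R)=V$. A vertex outside $R$ is then adjacent to all others in both augmented graphs, so neither graph has a separation. As for statements involving all of $V$, the graph $G'$ has no separation, and $G$ has only $u\perp v\mid V\setminus\{u,v\}$.

Replace each bidirected edge of $G$ by a latent common parent. By Meek (1995), the resulting DAG has a strictly positive faithful binary distribution. Its marginal $P$ on $V$ is faithful to $G$ (Richardson and Spirtes, 2002, Section 6). For small $\delta>0$, define a distribution on $\{0,1\}^V$ by
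$$P'(\xi)=P(\xi)+\delta(-1)^{\sum_i\xi_i}.$$
All proper margins of $P$ and $P'$ agree.

Fix the values of the variables other than $u$ and $v$. The determinant of the remaining $2\times2$ table changes from $0$ to $\pm\delta$ times the sum of its entries. So $u$ and $v$ are dependent given the rest under $P'$. Every other pair stays dependent given the rest, by continuity. Hence $P'$ is faithful to $G'$.

For (c), take a complete DAG on $d$ vertices and make all of them parents of two further vertices $u$ and $v$. The three conditions hold, and $G$ and $G'$ are MVR CGs on $d+2$ vertices.

For (d), let $p=2k+2$. Take vertices $x_0=u,x_1,\dots,x_k$ and $y_0=v,y_1,\dots,y_k$, with edges
$$x_i\to x_{i-1},\qquad y_i\to y_{i-1},\qquad x_i\leftrightarrow y_{i-1},\qquad y_i\leftrightarrow x_{i-1}\qquad(1\le i\le k).$$
The proper ancestors of a vertex are the vertices with the same letter and a larger index. So $G$ and $G'$ are ancestral, and they satisfy the bounds on degrees and parents.

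The bidirected components of $G$ are $\{x_0,y_1,x_2,\dots\}$ and $\{y_0,x_1,y_2,\dots\}$. Together with their parents they form $V-v$ and $V-u$. Each of these two sets is complete in $G^a$, and every collider path lies within one of them. So $G^a$ has the required form.

It remains to check (F2) for both graphs. Suppose a collider path has a nonempty interior, and each interior vertex is an ancestor of an endpoint. Then $u$ and $v$ are not interior, so the interior lies in one bidirected component of $G$. Let $c$ be the interior vertex of least index $l$. It is an ancestor of an endpoint $e$, which has the same letter as $c$ and a smaller index.

The neighbour of $e$ on the path is interior and is adjacent to $e$, so it has index $l$. Each component has only one vertex of each index, so this neighbour is $c$. But the edge between $c$ and $e$ is $c\to e$, and so $c$ is not a collider. This contradiction shows that both graphs are MAGs. ∎

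## Appendix B. Proofs for Correctness of the Algorithm

Lemmas 4 and 5 hold under the hypotheses of either Theorem 1 or Theorem 2, with the corresponding notion of witness. If $W$ is closed, the marginal distribution on $W$ is faithful to $G_W$.

**Lemma 4.** Let $W$ be closed.

(a) The endpoints of every discriminating path of $G_W$ have a witness available in $W$. Any such witness determines the status of $b$. If $b$ is a noncollider, every witness for the endpoints contains $b$.

(b) Every terminal vertex of $G_W$ is free in $W$.

(c) If $z$ is free in $W$, then $W-z$ is closed.

*Proof.* (a) The endpoints are at distance two in $G$. In the setting of Theorem 1, name them $x,y$ so that $\{x,y\}\cup D(x,y)$ is observed. The set $D(x,y)$ computed in $G_W$ is contained in the one computed in $G$, and it is a witness by Lemma 1(c). The remaining claims are (F3).

In the setting of Theorem 2, apply Lemma 2(a) to $\Sigma_W\in M(G_W)$. The resulting witness lies in $fa(x)\cup fa(y)$, so it is available. The remaining claims are Lemma 2(b).

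(b) Let $z$ be terminal in $G_W$, and let it belong to a witness available in $W$.

Suppose first that the witness is a set $S$. The vertex $z$ is never a noncollider in $G_W$. So a path of $G_W$ that is $m$-connecting given $S-z$ is also $m$-connecting given $S$. Hence $S-z$ is a witness.

Suppose next that the witness is a pair $(B,B')$. By (F4), $W-z$ is closed. The block diagonal matrix $\Theta$ formed from $\Sigma_{W-z}$ and an identity matrix therefore lies in $M(G)$. By genericity, the bipartial covariance for $(B,B')$ vanishes at $\Theta$. At $\Theta$ it equals the bipartial covariance for $(B-z,B'-z)$ at $\Sigma$. So the latter pair is a witness.

(c) Suppose $W-z$ is not closed. By (F4), $z$ is the noncollider $b$ of a discriminating path of $G_W$. By (a), the endpoints have an available witness, and all their witnesses contain $z$. So $z$ is busy. ∎

**Lemma 5.** Let $W$ be closed, let $u,v\in W$, and suppose no other vertex is free in $W$. In $G_W$ the following hold.

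(a) Every vertex with an arrowhead is in $An(\{u,v\})$.

(b) Suppose $u$ and $v$ are not both free. If $G$ has no undirected edges, then one of them, $z$, is free, $z$ is a sink, and $W=An(\{z\})$. In general, either the free endpoint exists and is a sink, or $G_W$ has no arrowheads.

*Proof.* Start at a vertex with an arrowhead and follow directed edges for as long as possible. Every vertex met has an arrowhead, and so has no undirected edge. The last vertex is therefore terminal. By Lemma 4(b) it is free, so it is $u$ or $v$. This proves (a). If there are no undirected edges, the same argument applies from any starting vertex.

In the situation of (b), all these directed paths end at the single free vertex $z$, which is terminal. A vertex joined to $z$ by a bidirected edge has an arrowhead, so it would be an ancestor of $z$. This is impossible in an ancestral graph. Hence $z$ is a sink. ∎

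*Proof of Theorems 1 and 2.* We show, by induction on the order in which calls finish, that ADJACENT$(u,v,W)$ answers correctly whenever $W$ is closed.

The set $V$ is closed. By Lemma 4(c), so is every set produced in Steps 2 and 3. Nested calls use strictly smaller sets, so the recursion terminates. By induction, Step 3 obtains the skeleton of $G_{W-z}$. By Lemma 4(a) and (F5), it also obtains the class and the Markov blankets. After Step 2, Lemma 5 applies. It remains to check the four rules.

*Rule A.* Suppose $u,v$ are nonadjacent. By Lemmas 5(a) and 1(b), $mb_{G_{W-v}}(u)$ is the blanket of $u$ in $G_W$ and does not contain $v$. It therefore $m$-separates $u$ from $v$. The same holds with $u$ and $v$ exchanged, so the rule answers "nonadjacent".

Suppose $u,v$ are adjacent, and name them as in Definition 1. Consider a collider path from $u$ in $G_{W-v}$. By Lemma 5(a), its interior vertices lie in $An(\{u,v\})$. Its last vertex either has an arrowhead, and then also lies in $An(\{u,v\})$, or is anterior to the preceding vertex. So the path lies in $ant(\{u,v\})-v$, and
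$$M=mb_{G_{W-v}}(u)\subseteq D(u,v).$$
Thus $M\cup\{u,v\}$ is observed. By faithfulness $u\not\perp v\mid M$, and the rule answers "adjacent".

*Rule A′.* The matrices $\Sigma_{W-u}$ and $\Sigma_{W-v}$ lie in the models of the two learned classes, and their edge entries are observed. So (F5) and Lemma 3 reconstruct them. If $u,v$ are adjacent, they are observed together and are dependent given every set. If they are nonadjacent, Lemmas 5(a) and 1(b) with (F1) give $u\perp v\mid W\setminus\{u,v\}$.

*Rule B.* Here $G$ has no undirected edges. By Lemma 5(b), $z$ is a sink of $G_W$, and every other vertex of $W$ is an ancestor of $z$.

Suppose $w$ is adjacent to $z$, and let $B$ be the set of parents of $z$ in $G_W$. This set contains $w$ and is the blanket of $z$, so the required dependence and independences hold. The set $B\cup\{z\}$ lies in $fa(z)$ and is observed. Each vertex $x$ considered by the rule is an ancestor of $z$ at distance two. Hence $fa(z)\cup\{x\}$ is observed, under the hypothesis of either theorem. The rule answers "adjacent".

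Suppose $w$ is not adjacent to $z$, and let $B\ni w$ satisfy $z\not\perp w\mid B-w$. Take a path of $G_W$ from $z$ to $w$ that is $m$-connecting given $B-w$. Its second vertex is a parent of $z$. That vertex is an interior noncollider, so it is not in $B$. Let $t$ be the first vertex of the path that lies in $B$ or is a collider.

- If $t\in B$, let $x$ be the vertex before $t$ on the path.
- Otherwise $t$ is a collider, and hence an ancestor of $B$. Continue from $t$ along a shortest directed path to $B$, and let $x$ be the last vertex before $B$. This vertex has a child, so it is not $z$.

In both cases $x\notin B\cup\{z\}$, and $x$ is adjacent to a vertex of $B$. Moreover, $z$ and $x$ are joined by a walk that has no colliders and avoids $B$. Such a walk contains a path without colliders between the same endpoints. So $z\not\perp x\mid B$, and $B$ fails the second requirement. The rule answers "nonadjacent".

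*Rule B′.* By Lemma 5(b), either $z$ is a sink or $G_W$ has no arrowheads. In both cases the set $N$ of vertices adjacent to $z$ in $G_W$ is its blanket. The set $N\cup\{z\}$ lies in $fa(z)$, so it is observed. For every $B\subseteq W-z$,
$$I(z;B)\le I(z;B\cup N)=I(z;N)<\infty .$$
Equality holds if and only if $z\perp N\setminus B\mid B$. By faithfulness, this happens exactly when $N\subseteq B$. So the intersection of all maximizers is $N$, and the rule is correct.

The skeleton of $G$ is therefore recovered. Lemma 4(a) with $W=V$, together with (F5), gives the class. In the setting of Theorem 2, Lemma 3 then gives $\Sigma$. The bounds on tests and time were shown in Section 5. ∎
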